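# Approximation Schemes for the Entire Cost Distribution of the Uncertain Constrained *k*-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cost of a clustering of uncertain points is a random variable. Known schemes for the uncertain constrained $k$-means problem minimize its expectation, which amounts to clustering the means of the points. In this paper, we approximate its entire distribution. For independent, finitely supported points in any dimension and fixed $k$ and $\epsilon$, we compute in polynomial time a collection of feasible clusterings with the following property. For every feasible clustering, with cost $Z$, some member has a cost $Z'$ such that $\Pr[Z'>(1+\epsilon)t]\le(1+\epsilon)\Pr[Z>t]$ for all $t\ge0$. The error in probability is relative, however rare the event. One collection is therefore near-optimal for all law-invariant coherent risk measures and for chance constraints at all confidence levels. Capacity, gathering, chromatic, diversity and fairness constraints are covered. On any range of thresholds, the result extends to arbitrary distributions without moment assumptions. We also show that $n^{\Omega(k/\epsilon)}$ candidate center sets are necessary, which matches our exponent up to logarithmic factors, and that the usual minimum-cost assignment oracle is insufficient.

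**Keywords:** uncertain constrained $k$-means; chance constraints; risk measures; stochastic dominance; approximation schemes

## 1. Introduction

In constrained $k$-means, the partition of the input must belong to a prescribed family $\mathbb L$. Ding and Xu [2] separated this problem into two tasks: listing candidate centers, and finding the cheapest feasible assignment to each candidate. Bhattacharya, Jaiswal and Kumar [3] obtained lists of size $2^{\tilde O(k/\epsilon)}$; see also [4,5].

Lu, Tang, Xing and Tang [1] replaced the points by random vectors $X_1,\dots,X_n$. A labeling $\sigma\in\mathbb L$ and centers $C=(c_1,\dots,c_k)$ are fixed before the points are observed, and the cost is
$$Z(\sigma,C)=\sum_{i=1}^n\|X_i-c_{\sigma(i)}\|^2 .$$
Their objective is $\mathbb EZ$. This equals the cost of the deterministic points $\mathbb EX_i$ plus a constant, so the optimal solution ignores the uncertainty. The distributions matter when one asks for a cost that is exceeded with probability at most $\delta$, or for a small conditional value at risk (CVaR).

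Other work on uncertain clustering also concerns expectations [6–8]. The scheme of Abbasi et al. [9] handles monotone norms of the distances to the nearest centers, which excludes constrained labels fixed in advance. Distributionally robust $k$-means [10] considers a worst-case expected cost.

The closest results on tails come from stochastic combinatorial optimization, where there are no centers to choose. Li and Deshpande [11] and Li and Yuan [12] optimize the probability that a sum of independent costs stays below a threshold. They relax the threshold by $1+\epsilon$ and lose an *additive* $\epsilon$ in probability. The knapsack scheme of Bhalgat, Goel and Khanna [13] treats the overflow probability as a constant. Schemes for arbitrarily small probabilities are known for special laws, such as Poisson and Gaussian costs [14,15]. For general laws, we know of no earlier polynomial-time scheme with relative error in the probability, even when the centers are given.

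In this paper, we compute one collection $U$ of feasible solutions such that every feasible $(\sigma,C^*)$ has a counterpart $(\sigma',C')\in U$ with
$$\Pr[Z(\sigma',C')>(1+\epsilon)t]\le(1+\epsilon)\Pr[Z(\sigma,C^*)>t].\tag{1}$$
The same counterpart works for all thresholds $t$. For fixed $k$ and $\epsilon$, the running time is polynomial (Theorem 2). This gives approximation schemes for every $L_p$ norm of the cost, for CVaR at every level and for the worst case. It also solves chance constraints with exponentially small $\delta$, relaxing $\delta$ only to $(1+\epsilon)\delta$. The main probabilistic step (Theorem 1) uses no geometry, and it turns the additive guarantee of [11,12] for the overflow probability into a relative one.

Two lower bounds show that the framework of [1–4] cannot give such results. Candidate lists must have size $n^{\Omega(k/\epsilon)}$ (Theorem 3). Moreover, an algorithm that sees the constraints only through minimum-cost assignments needs exponentially many of them (Theorem 4).

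Section 2 contains definitions and probabilistic tools. Section 3 outlines the method, and Section 4 specifies the algorithm. The upper and lower bounds are proved in Section 5, and Section 6 lists the remaining questions.

## 2. Preliminaries

Throughout, $n\ge\max(k,2)$, and $\tilde O(k/\epsilon)$ in our bounds hides powers of $\log(2/\epsilon)$.

**Definition 1** (Instance)**.** *An instance consists of independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ and a nonempty family $\mathbb L$ of labelings $\sigma:[n]\to[k]$. A solution $(\sigma,C)$ is feasible if $\sigma\in\mathbb L$.*

We write $X=(X_1,\dots,X_n)$ and associate with a solution the vector $\mathbf c=(c_{\sigma(1)},\dots,c_{\sigma(n)})\in\mathbb R^{nd}$. Then $Z(\sigma,C)=\|X-\mathbf c\|^2$.

**Definition 2** (Shell query)**.** *A shell is a set $\{x:r\le\|x-c\|^2<r'\}$ with $0\le r<r'\le\infty$. Given $i$ and a shell, a shell query returns the probability that $X_i$ lies in it. If this is positive, the query also returns a sample of $X_i$ conditioned on the shell.*

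For explicitly given finite distributions, shell queries take polynomial time.

**Definition 3** (Budget oracle; compare [16])**.** *A budget system is a finite family of pairs $(a,b)$, each with a table $a\in\mathbb R_{\ge0}^{n\times k}$ and a budget $b\ge0$. A labeling $\sigma$ satisfies it if $\sum_i a_{i\sigma(i)}\le b$ for every pair. It $\kappa$-satisfies it if this holds with $(1+\kappa)b$.*

*A budget oracle always returns a member of $\mathbb L$. The returned labeling $\kappa$-satisfies the system whenever some member of $\mathbb L$ satisfies it. We call $\mathbb L$ tractable if such an oracle runs in polynomial time for every fixed $\kappa>0$ and every fixed number of pairs.*

For fixed $k$, the usual constraints are tractable. A zero budget simply forbids some labels. For a positive budget, round the entries down to multiples of $\kappa b/n$. Then run a dynamic program over the points whose state holds the rounded sums and the cluster sizes. This handles capacities, lower bounds on sizes and forbidden labels.

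Chromatic, must-link, $l$-diversity and fairness constraints on disjoint groups restrict how many points of each group enter each cluster. For these, guess the final cluster sizes, process the groups in turn, and add the $k$ counts of the current group to the state.

For the rest of this section, let $\beta\le1/10$ with $1/\beta$ an integer, and put
$$\eta=\beta^3/3,\qquad m=2/\eta,\qquad h=m^2/\beta,\qquad \kappa=1/h.\tag{2}$$
Let $\mathcal V$ be the set of multiples of $\beta\eta$ in $[\eta,2]$. For a random variable $S$ with finitely many values, define
$$\phi_S(\lambda)=\lambda^{-1}\ln\mathbb Ee^{\lambda S}\quad(0<\lambda<\infty),\qquad \phi_S(\infty)=\max S .$$
This function is nondecreasing in $\lambda$ and additive over independent summands.

**Lemma 1.** *Let $A,A',B\ge0$, with $B$ independent of each of $A$ and $A'$, and let $K\ge1$. If $\Pr[A'>x+s]\le K\Pr[A>x]$ for all $x\in[0,x_0]$, then the same holds for $A'+B$ and $A+B$.*

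**Proof.** The hypothesis holds trivially for $x<0$. Condition on $B$ and apply it at $x-B$. □

The next lemma uses Cramér's change of measure [17].

**Lemma 2.** *Let $S$ be a sum of independent variables, each with finitely many values in $[0,\eta]$, and let $y\in[0,2]$. There is $\lambda\in(0,\infty]$ such that every $S'$ with $\phi_{S'}(\lambda)\le(1+\beta)(\phi_S(\lambda)+\beta)$ satisfies*
$$\Pr[S'>y+6\beta]\le\frac{\Pr[S>y]}{1-\beta}.$$

**Proof.** Let $\Pr_\lambda$ be the measure with density proportional to $e^{\lambda S}$. Under every $\Pr_\lambda$, including $\lambda=0$, the summands are independent and lie in $[0,\eta]$. Hence the variance of $S$ is at most $\eta$ times its mean.

If $\mu=\mathbb ES\ge y+\beta$, Chebyshev's inequality gives
$$\Pr[S\le y]\le\frac{\eta\mu}{(\mu-y)^2}\le\frac{\eta(y+\beta)}{\beta^2}\le\beta,$$
and any $\lambda$ works. If $\max S\le y+\beta$, take $\lambda=\infty$. Then $\max S'\le(1+\beta)(y+2\beta)\le y+5\beta$.

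Otherwise, choose $\lambda\in(0,\infty)$ so that $S$ has mean $y+\beta$ under $\Pr_\lambda$. Chebyshev's inequality gives $\Pr_\lambda[y<S<y+2\beta]\ge1-\beta$, and so
$$\Pr[S>y]\ge(1-\beta)\,e^{\lambda(\phi_S(\lambda)-y-2\beta)}.$$
Convexity of $\lambda\mapsto\ln\mathbb Ee^{\lambda S}$ gives $\phi_S(\lambda)\le y+\beta$. Hence $\phi_{S'}(\lambda)\le\phi_S(\lambda)+4\beta$. By Markov's inequality, $\Pr[S'>y+6\beta]\le e^{\lambda(\phi_S(\lambda)-y-2\beta)}$. □

A *pool with rates $(r_v)_{v\in\mathcal V}$* contains, independently for each $v$, a Poisson$(r_v)$ number of *jumps* of size $v$. Any $m$ jumps have total size at least $2$.

**Lemma 3.** *Let $\Pi,\Pi'$ be the total sizes of pools with rates $r_v$ and $r'_v\le(1+\kappa)^2r_v$. Then $\Pr[\Pi'>x]\le\Pr[\Pi>x]/(1-\beta)$ for $0\le x<2$.*

**Proof.** We may raise each $r'_v$ to $(1+\kappa)^2r_v$. Retaining each jump of the second pool independently with probability $(1+\kappa)^{-2}$ then produces the first. If $\Pi'>x$, some set of at most $m$ jumps already has total size above $x$. All of these are retained with probability at least $(1+\kappa)^{-2m}\ge1-2m/h\ge1-\beta$. □

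**Lemma 4.** *Let each $i\in[n]$ own an independent pool with rates $\mu_{iv}$, where $\mu_{iv}\le\frac1h\sum_{i'}\mu_{i'v}$ for all $i,v$. Let $\Pi$ be the total size of all jumps. Let $R_1,\dots,R_n\ge0$ be independent of the pools, and let $G_i$ be the maximum of $R_i$ and the jumps owned by $i$. Then, for $x\in[0,1]$,*
$$\Pr\Big[\sum_iR_i+\Pi>x+\beta\Big]\le\frac{1}{1-\beta}\Pr\Big[\sum_iG_i>x\Big].$$

**Proof.** Condition on the $R_i$ and on the total number of jumps of each size, and suppose that $\sum_iR_i+\Pi>x+\beta$. The owners of the jumps are now independent, and each equals a given $i$ with probability at most $1/h$.

Without looking at the owners, mark $m$ jumps, or all jumps if there are fewer. Choose $u_i\in[0,R_i]$ with $\sum_iu_i=\min(2,\sum_iR_i)$. The marked jumps and the $u_i$ still total more than $x+\beta$, because their total is at least $2$ if anything was discarded.

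Two marked jumps share an owner with probability at most $m^2/(2h)=\beta/2$. The sum of $u_i$ over the owners of marked jumps has mean at most $2m/h$. It therefore exceeds $\beta$ with probability at most $2m/(h\beta)=\eta\le\beta/2$.

Outside these two events, bound $G_i$ from below by the marked jump of $i$ if there is one, and by $u_i$ otherwise. This gives $\sum_iG_i>x$. □

## 3. Overview of Our Method

Fix a target solution $(\sigma,C^*)$, and let $T$ be close to a low quantile of its cost. Below $T$, inequality (1) is trivial, since its right side is at least $1$. The remaining thresholds are handled in three steps.

First, we find centers for the unknown labeling $\sigma$. Suppose that the current centers violate (1). Then a fixed fraction of the outcomes that are expensive for them are cheap for the target. Moving toward such an outcome brings us closer to $C^*$, as in the enclosing-ball iteration of Bădoiu and Clarkson [18]. These outcomes may be extremely rare, and they depend on $\sigma$. However, once we condition on the shell containing each point, the points are still independent. It suffices to guess one point and one shell per cluster.

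Second, we find labels that work for $T\le t\le O(T/\epsilon^2)$. As in [12], we separate small and large costs, guess a few exceptional points, and describe the others by additive statistics. The Poisson approximation of [12] is in total variation, which loses rare events. Known estimates for deep tails of independent sums, such as [19], lose constant factors in the threshold.

We instead write each cost exactly as a maximum of Poisson jumps, a standard device in extreme value theory [20]. For each jump size, we cap the rates at the $h$-th largest one and pool the capped rates of all points, including the exceptional ones. No point owns more than a $1/h$ share of this pool. Lemma 4 then replaces maxima by sums with a small relative error.

Third, we control all larger thresholds by one additional budget. We require the new solution to be cheap on one outcome on which the target is cheap. The two solutions are then within distance $O(\sqrt T)$ in $\mathbb R^{nd}$, and the triangle inequality applies.

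## 4. Our Algorithm tMeans

We first construct the budget systems. Let $Y_{ij}\ge0$ be the random cost of giving label $j$ to point $i$, with the rows independent. Use the parameters (2) and $\Delta=\beta\eta/n$. Define
$$g(y)=\begin{cases}\Delta\lfloor y/\Delta\rfloor,&y<\eta,\\ \beta\eta\lfloor y/(\beta\eta)\rfloor,&\eta\le y<2,\\ 2,&y\ge2.\end{cases}$$
Let $\hat Y_{ij}=B_i\,g(Y_{ij})$, where the $B_i$ are new independent $0$–$1$ variables with $\Pr[B_i=0]=\beta/n$. They ensure that $\Pr[\hat Y_{ij}=0]>0$. Let $S_{ij}$ have the law of $\hat Y_{ij}$ conditioned on $\hat Y_{ij}<\eta$. For $v\in\mathcal V$ and $\lambda\in(0,\infty]$, define the tables
$$\nu^v_{ij}=\ln\frac{\Pr[\hat Y_{ij}\le v]}{\Pr[\hat Y_{ij}<v]},\qquad f^\lambda_{ij}=\Delta\big\lceil\phi_{S_{ij}}(\lambda)/\Delta\big\rceil .$$
The entries of $f^\lambda$ are multiples of $\Delta$ in $[0,\eta]$ and are nondecreasing in $\lambda$. Hence there are at most $1+n^2k/\beta$ distinct tables $f^\lambda$.

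The family $\mathcal F(Y,\beta)$ consists of all budget systems obtained by the following choices.

1. Choose $H\subseteq[n]$ with $|H|\le h|\mathcal V|$, and a label for each $i\in H$. Enforce these labels by a $0$–$1$ table with budget $0$. In the tables below, set the rows in $H$ to zero.
2. For each $v\in\mathcal V$, take the table $\nu^v$ with a budget $z\nu^v_{ij}$, for some original entry $\nu^v_{ij}$ and some integer $0\le z\le n$.
3. For each $y\in\{0,\beta,2\beta,\dots,2\}$, take some table $f^\lambda$ with a budget that is a multiple of $\Delta$ in $[0,n\eta]$.

The family has $n^{\mathrm{poly}(1/\beta)}$ systems, each with $\mathrm{poly}(1/\beta)$ pairs.

The algorithm receives $\epsilon\in(0,1]$ and a range of thresholds $0<t_0\le t_1$. Its parameters are
$$\gamma=\frac1{\lceil9/\epsilon\rceil},\quad \alpha=\frac\gamma3,\quad\beta=\frac{\gamma^3}{396},\quad L=\frac{72n}{\gamma^3},\quad M=\Big\lceil\frac3\gamma\ln\frac{18}{\gamma^2}\Big\rceil,\quad J=1+\Big\lfloor\log_2\frac{t_1}{t_0}\Big\rfloor,$$
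$$q=\Big(\frac{\gamma}{2\,(n(L+1))^{k}}\Big)^{M+1},\qquad N=\Big\lceil\frac1q\ln\Big(2Jk^n\cdot\frac2\gamma\Big(\frac7\gamma\Big)^{kd}\Big)\Big\rceil .$$
For a scale $T>0$, put $W=36T/\gamma^2$ and $w=W/L=\gamma T/(2n)$. For $0\le\ell<L$, *shell $\ell$ around $c$* consists of the points whose squared distance from $c$ lies in $[\ell w,(\ell+1)w)$. Shell $L$ corresponds to $[W,\infty)$.

**Algorithm 1: tMeans**$(X,k,\mathbb L,\epsilon,t_0,t_1)$

**Output:** a collection $U$ of feasible solutions, initially empty.

For each $T\in\{t_0,2t_0,\dots,2^{J-1}t_0\}$, perform $N$ independent trials of the following steps.

1. Draw an outcome $x^0$ of $X$. For each $j$, choose $i\in[n]$ uniformly and set $c_j=x^0_i$.
2. Repeat steps (a) and (b) $M+1$ times.
   - (a) Let $Y_{ij}=\|X_i-c_j\|^2/W$. Extend each system in $\mathcal F(Y,\beta)$ by the table $\|x^0_i-c_j\|^2$ with budget $8T$. Call the budget oracle on it with accuracy $\kappa$. Add the returned labeling, with the current centers, to $U$.
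   - (b) Independently for each $j$, choose $i\in[n]$ and $\ell\in\{0,\dots,L\}$ uniformly. Draw $y_j$ from the law of $X_i$ conditioned on shell $\ell$ around $c_j$, or put $y_j=c_j$ if that shell has probability zero. Replace $c_j$ by $(1-\alpha)c_j+\alpha y_j$.

## 5. Analysis of Our Algorithm tMeans

Fix a target $(\sigma,C^*)$ with vector $\mathbf c^*$ and cost $Z^*$. We say that it *has scale $T$* if $\Pr[Z^*\le2T]\ge\gamma/2$.

**Lemma 5.** *Suppose that the target has scale $T$. With probability at least $q$, a trial at scale $T$ reaches step 2(a) with centers $C$ for which both statements below hold.*

*(i) $\Pr[Z(\sigma,C)>(1+\gamma)t]\le(1+\gamma)\Pr[Z^*>t]$ for all $t\ge T$.*

*(ii) If $\sigma\in\mathbb L$, that step adds a solution $(\sigma',C)$ with $\Pr[Z(\sigma',C)>(1+\gamma)^2t]\le(1+\gamma)^2\Pr[Z^*>t]$ for all $t\ge T$.*

Section 5.1 proves part (i), and Section 5.2 proves part (ii).

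### 5.1. Analysis of the Centers

For the current centers $C$, let $\mathbf c$ and $Z$ be the vector and cost of $(\sigma,C)$. Put $D=\|\mathbf c-\mathbf c^*\|^2$.

**Lemma 6.** *Suppose that $D\le2T$ and that (i) fails for $C$. Then $D>\gamma^2T/9$. Moreover, with probability at least $\frac\gamma2(n(L+1))^{-k}$, step 2(b) reduces $D$ to at most $(1-\alpha)D$.*

**Proof.** Let (i) fail at $t\ge T$. Then some outcome has $Z>(1+\gamma)t$ and $Z^*\le t$. The triangle inequality gives
$$\sqrt D>(\sqrt{1+\gamma}-1)\sqrt t\ge\gamma\sqrt t/3 .$$
This proves the first claim and shows that $t<W/2$.

Let $\Lambda_i$ be the index of the shell around $c_{\sigma(i)}$ that contains $X_i$. Consider the event
$$E=\Big\{w\sum_i\Lambda_i\ge(1+\gamma/2)t\Big\}.$$
On $E$ we have $Z\ge(1+\gamma/2)t$. Also, $Z>(1+\gamma)t$ implies $E$: either some $\Lambda_i=L$, or $w\sum_i\Lambda_i\ge Z-nw\ge Z-\gamma t/2$. Thus $\Pr[E]>(1+\gamma)\Pr[Z^*>t]$, and so
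$$\Pr[Z^*\le t\mid E]\ge\frac{\gamma}{1+\gamma}\ge\frac\gamma2 .$$
The event $E$ is a union of events $\{\Lambda=\ell\}$. Fix one of them, of positive probability, with $\Pr[Z^*\le t\mid\Lambda=\ell]\ge\gamma/2$.

Let $x$ be an outcome with $\Lambda=\ell$ and $Z^*\le t$. For $j=\sigma(i)$ we have the identity
$$\|(1-\alpha)c_j+\alpha x_i-c_j^*\|^2=(1-\alpha)\|c_j-c_j^*\|^2+\alpha\|x_i-c_j^*\|^2-\alpha(1-\alpha)\|x_i-c_j\|^2.\tag{3}$$
Since $(1-\alpha)(1+\gamma/2)\ge1$, the sum of (3) over all $i$ is at most
$$(1-\alpha)D+\alpha t-\alpha(1-\alpha)(1+\gamma/2)t\le(1-\alpha)D .$$
In each nonempty cluster $j$, let $i_j$ minimize the left side of (3). The update with $y_j=x_{i_j}$ then reduces $D$ to at most $(1-\alpha)D$.

Now let $I=(i_j)$ be any choice of one point from each nonempty cluster. Let $p_I$ be the probability, given $\Lambda=\ell$, that the update with $y_j=X_{i_j}$ achieves this reduction. We have shown that $\sum_Ip_I\ge\gamma/2$.

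Given $\Lambda=\ell$, the points are independent, and each is conditioned on its own shell. So if step 2(b) selects the indices $i_j$ and the shells $\ell_{i_j}$, it succeeds with probability $p_I$. This selection has probability at least $(n(L+1))^{-k}$. Summing over $I$ completes the proof. □

**Proof of Lemma 5(i).** With probability at least $\gamma/2$, step 1 draws $x^0$ with $\|x^0-\mathbf c^*\|^2\le2T$. With probability at least $n^{-k}$, it then selects in each nonempty cluster $j$ the point of $x^0$ nearest to $c_j^*$. In that case $D\le2T$.

Apply Lemma 6 as long as (i) fails. After $M$ reductions we would have $D\le\gamma^2T/9$, and (i) could no longer fail. Hence, with probability at least $q$, step 2(a) is reached with centers satisfying (i) and
$$\|x^0-\mathbf c^*\|^2\le2T,\qquad\|\mathbf c-\mathbf c^*\|^2\le2T.\tag{4}$$
□

### 5.2. Analysis of the Labels

**Theorem 1.** *Let $Y_{ij}\ge0$ have independent rows and arbitrary laws. Every labeling $\sigma$ satisfies some system in $\mathcal F(Y,\beta)$ with the following property. For every $\sigma'$ that $\kappa$-satisfies the system and every $x\in[0,1]$,*
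$$\Pr\Big[\sum_iY_{i\sigma'(i)}>x+11\beta\Big]\le(1+6\beta)\Pr\Big[\sum_iY_{i\sigma(i)}>x\Big].$$

**Proof.** If $n<h$, take $H=[n]$ with the labels of $\sigma$, which forces $\sigma'=\sigma$. So assume that $n\ge h$.

*The system.* Write $\nu_{iv}=\nu^v_{i\sigma(i)}$. For each $v$, select $h$ indices with the largest values $\nu_{iv}$, and let $\theta_v$ be the $h$-th largest value. Let $H$ be the union of the selected sets, labeled as in $\sigma$. Then $\nu_{iv}\le\theta_v$ for all $i\notin H$.

As the budget of $\nu^v$, take the least multiple of $\theta_v$ that is at least $\sum_{i\notin H}\nu_{iv}$. It is at most $n\theta_v$.

Let $S=\sum_{i\notin H}S_{i\sigma(i)}$, with independent summands. For each $y\in\{0,\beta,\dots,2\}$, take the $\lambda$ given by Lemma 2, and give $f^\lambda$ the budget $\sum_{i\notin H}f^\lambda_{i\sigma(i)}$. This budget is at most $\phi_S(\lambda)+n\Delta\le\phi_S(\lambda)+\beta$.

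The resulting system belongs to $\mathcal F(Y,\beta)$, and $\sigma$ satisfies it. Let $\sigma'$ $\kappa$-satisfy it. In particular, $\sigma'=\sigma$ on $H$.

*Rounding.* Let $Z,Z'$ be the two sums in the statement, and let $\hat Z,\hat Z'$ be the corresponding sums of the $\hat Y_{ij}$. Clearly $\hat Z\le Z$.

If $\sum_ig(y_i)<2$, then all $y_i$ are below $2$ and fewer than $2/\eta$ of them are at least $\eta$. Hence $\sum_iy_i\le\sum_ig(y_i)+3\beta$. All $B_i$ equal $1$ with probability at least $1-\beta$. With $K=1/(1-\beta)$, it follows that
$$\Pr[Z'>s+3\beta]\le K\Pr[\hat Z'>s]\qquad(0\le s<2).\tag{5}$$

*Large costs.* Take a pool with rates $(\nu^v_{ij})_v$, independent of $S_{ij}$. By telescoping, it has no jump of size at least $v$ with probability
$$\prod_{v'\in\mathcal V,\ v'\ge v}\frac{\Pr[\hat Y_{ij}<v']}{\Pr[\hat Y_{ij}\le v']}=\Pr[\hat Y_{ij}<v].$$
So the maximum of $S_{ij}$ and these jumps has exactly the law of $\hat Y_{ij}$.

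For the labeling $\sigma$, split the pool of point $i$ into two independent parts. The *shared* part has rates $\mu_{iv}=\min(\nu_{iv},\theta_v)$, and the *private* part has rates $\nu_{iv}-\mu_{iv}$. Let $R_i$ be the maximum of $S_{i\sigma(i)}$ and the private jumps of $i$. Points outside $H$ have no private jumps. Therefore $\sum_iR_i=A+S$, where $A=\sum_{i\in H}R_i$.

The shared jumps form a pool with rates $r_v=\sum_i\mu_{iv}\ge h\theta_v$. Let $\Pi$ be its total size. Since $\mu_{iv}\le\theta_v\le r_v/h$, Lemma 4 gives
$$\Pr[A+S+\Pi>x+\beta]\le K\Pr[\hat Z>x].\tag{6}$$

For $\sigma'$, use the same split on $H$, and declare all other jumps shared. Bounding maxima by sums gives a coupling with $\hat Z'\le A+S'+\Pi'$. Here the three terms are independent, $S'=\sum_{i\notin H}S_{i\sigma'(i)}$, and $\Pi'$ is the total size of a pool with rates
$$r'_v=\sum_{i\in H}\mu_{iv}+\sum_{i\notin H}\nu^v_{i\sigma'(i)}\le(1+\kappa)(r_v+\theta_v)\le(1+\kappa)^2r_v .$$
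Thus Lemma 3 applies to $\Pi$ and $\Pi'$.

*Small costs.* For each chosen $\lambda$, we have $\phi_{S'}(\lambda)\le(1+\kappa)(\phi_S(\lambda)+\beta)$, and $\kappa\le\beta$. Round $s\in[0,2]$ up to a multiple $y$ of $\beta$ and apply Lemma 2. This gives
$$\Pr[S'>s+7\beta]\le K\Pr[S>s].\tag{7}$$

*Conclusion.* Apply (5), Lemma 3, (7) and (6) in this order, using Lemma 1 in the two middle steps:
$$\begin{aligned}\Pr[Z'>x+11\beta]&\le K\Pr[A+S'+\Pi'>x+8\beta]\\&\le K^2\Pr[A+S'+\Pi>x+8\beta]\\&\le K^3\Pr[A+S+\Pi>x+\beta]\\&\le K^4\Pr[Z>x].\end{aligned}$$
All thresholds are admissible because $x+8\beta<2$. Finally, $K^4\le1+6\beta$ for $\beta\le1/10$. □

Theorem 1 applies to every tractable family. With the two labels "used" and "unused", these include $s$–$t$ paths, spanning trees and, with randomization, perfect matchings [16].

**Proof of Lemma 5(ii).** Take centers satisfying (i) and (4), and take the system that Theorem 1 provides for $\sigma$. By (4), $\|x^0-\mathbf c\|^2\le8T$, so $\sigma$ also meets the additional budget. Hence the oracle returns some $\sigma'$ that $\kappa$-satisfies the extended system. Let $\mathbf c'$ and $Z'$ be the vector and cost of $(\sigma',C)$.

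Let $T\le t\le W/(1+\gamma)$. Since $11\beta W=\gamma T$, Theorem 1 and (i) give
$$\begin{aligned}\Pr[Z'>(1+\gamma)^2t]&\le\Pr[Z'>(1+\gamma)t+\gamma T]\\&\le(1+6\beta)\Pr[Z(\sigma,C)>(1+\gamma)t]\le(1+\gamma)^2\Pr[Z^*>t].\end{aligned}$$

Let $t>W/(1+\gamma)$, so that $t\ge32T/\gamma^2$. The additional budget gives $\|x^0-\mathbf c'\|^2\le9T$. Therefore
$$\|\mathbf c'-\mathbf c^*\|\le(3+\sqrt2)\sqrt T\le\gamma\sqrt t .$$
On every outcome, $Z^*\le t$ now implies $Z'\le(1+\gamma)^2t$. □

### 5.3. Correctness and Time Complexity Analysis

**Lemma 7.** *With probability at least $1/2$, the following holds simultaneously for all scales $T$ of the algorithm and all feasible targets of scale $T$. Some member of $U$, with cost $Z'$, satisfies*
$$\Pr[Z'>(1+\gamma)^4t]\le(1+\gamma)^2\Pr[Z^*>t]\qquad\text{for all }t\ge T.\tag{8}$$
*On the same event, for every target of scale $T$, feasible or not, (8) holds with $Z'=Z(\sigma,C)$ for some centers $C$ generated by the algorithm.*

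**Proof.** Fix $\sigma$ and $T$. The vectors $\mathbf c^*$ of targets of scale $T$ lie in a subspace of dimension at most $kd$. If two of them are more than $3\sqrt T$ apart, their events $\{Z^*\le2T\}$ are disjoint. So these vectors are covered by at most $2/\gamma$ balls of radius $3\sqrt T$.

Choose a maximal $\gamma\sqrt T$-separated subset of them. By comparing volumes, it has at most $(2/\gamma)(7/\gamma)^{kd}$ elements. For each element, the probability that all $N$ trials fail in Lemma 5 is at most $e^{-qN}$. By a union bound over $\sigma$, $T$ and these elements, all of them succeed with probability at least $1/2$.

Any target of scale $T$ is within $\gamma\sqrt T$ of such an element, with cost $Z^\circ$. Then $\Pr[Z^\circ>(1+\gamma)^2t]\le\Pr[Z^*>t]$ for $t\ge T$. Apply Lemma 5 to that element at the threshold $(1+\gamma)^2t$. □

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent, and let $\epsilon\in(0,1]$.*

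*(a) For arbitrary laws and $0<t_0\le t_1$, algorithm **tMeans** has the following property with probability at least $1/2$. For every feasible $(\sigma,C^*)$, one member of $U$ satisfies (1) for all $t\in[t_0,t_1]$. The size of $U$, the number of shell queries and the number of oracle calls are at most*
$$dJ\log(2J)\cdot n^{\tilde O(k/\epsilon)+\mathrm{poly}(1/\epsilon)}.$$

*(b) Suppose that the laws are finite lists of rational atoms and probabilities, and that $\mathbb L$ is tractable. For fixed $k$ and $\epsilon$, a collection with the same property for all $t\ge0$ can be computed in polynomial time, with probability at least $1/2$.*

**Proof.** We use that $(1+\gamma)^6\le1+\epsilon\le2$, and we assume the event of Lemma 7.

(a) Let $\tau$ be the least $t$ with $\Pr[Z^*\le t]\ge\gamma/2$. For $t<\tau$ we have $(1+\gamma)\Pr[Z^*>t]\ge1$, so the inequality in (8) holds for every solution. This settles the case $\tau>t_1$.

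If $\tau\le t_1$, let $T$ be the largest scale that is at most $\max(t_0,\tau)$. Then $\tau\le2T$, so the target has scale $T$. Every $t\ge t_0$ satisfies $t\ge T$ or $t<\tau$. Hence the inequality in (8) holds for all $t\ge t_0$.

There are $JN$ trials, and $N\le d\,n^{\tilde O(k/\epsilon)}$. Each trial uses $n^{\mathrm{poly}(1/\epsilon)}$ queries and calls, because the law of $\hat Y_{ij}$ is determined by $n\cdot\mathrm{poly}(1/\epsilon)$ shell probabilities.

(b) The case of a single atom is trivial. Otherwise, let $d_0$ and $d_1$ be the least and greatest squared distances between distinct atoms. Run the algorithm with $t_0=\gamma^2d_0/8$ and $t_1=nd_1$.

Projecting the target centers onto the convex hull of the atoms increases no distance. So we may assume that $Z^*\le t_1$ always. Then $\tau\le t_1$, and the inequality in (8) holds for all $t\ge t_0$.

In every output solution, move each center that is within $\gamma\sqrt{d_0}/2$ of an atom onto that atom. Distances to atoms grow by a factor of at most $1+\gamma$. Hence the new cost $Z''$ satisfies (1) for $t\ge t_0$. Moreover, every term of $Z''$ is either zero or larger than $2t_0$. For $t<t_0$, it follows that
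$$\Pr[Z''>(1+\epsilon)t]=\Pr[Z''>(1+\epsilon)t_0]\le(1+\epsilon)\Pr[Z^*>t_0]\le(1+\epsilon)\Pr[Z^*>t].$$

It remains to check the bit complexity. The number $J$ is polynomial, and all centers and shell probabilities are rationals of polynomial length. The entries $\nu^v_{ij}$ and their budgets can be approximated from below and above, respectively, to relative error $\kappa/10$. The oracle is then called with accuracy $\kappa/2$.

With $u=e^{\lambda\Delta}$, the condition $\phi_{S_{ij}}(\lambda)\le z\Delta$ reads $\mathbb E\,u^{S_{ij}/\Delta}\le u^z$. For integer $z\le n/\beta$, this is a univariate polynomial inequality of degree at most $n/\beta$. All tables $f^\lambda$ can therefore be listed in polynomial time by real root isolation [21]. □

We now derive the consequences for particular objectives. Let $Q_\delta(Z)=\min\{t\ge0:\Pr[Z>t]\le\delta\}$. By a *risk measure* we mean a functional $\rho$ on bounded nonnegative random variables that depends only on the law and is monotone, positively homogeneous and subadditive. Examples are the $L_p$ norms for $1\le p\le\infty$, CVaR, and all other law-invariant coherent risk measures.

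**Corollary 1.** *Let $1/\epsilon$ be an integer. In Theorem 2(b), the cost $Z'$ of the counterpart of a solution with cost $Z^*$ satisfies*
$$\rho(Z')\le(1+\epsilon)^2\rho(Z^*),\qquad Q_{(1+\epsilon)\delta}(Z')\le(1+\epsilon)Q_\delta(Z^*)$$
*for every risk measure $\rho$ and every $\delta\ge0$.*

*Consequently, for fixed $k$, every risk measure that is computable in polynomial time on explicit distributions has a randomized polynomial-time approximation scheme. So does $Q_\delta$, where $\delta$ is part of the input and is relaxed to $(1+\epsilon)\delta$.*

**Proof.** The quantile bound is (1) at $t=Q_\delta(Z^*)$.

For the other bound, let $s=1/\epsilon$ and $V=Z'/(1+\epsilon)$. Let $I$ be independent and uniform on $\{0,\dots,s\}$, and put $V_a=V\cdot\mathbf 1[I\ne a]$. By (1), each $V_a$ is stochastically dominated by $Z^*$. Since $\sum_aV_a=sV$, we obtain $s\rho(V)\le(s+1)\rho(Z^*)$.

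It remains to select a member of $U$. For a member with cost $Z$, let $s_a=(1+\epsilon)^a$, $a\in\mathbb Z$. Round each term of $Z$ down to a multiple of $\epsilon s_a/n$. By convolution, compute the exact probability $p_a$ that the rounded sum exceeds $s_a$. Then
$$\Pr[Z>s_{a+1}]\le p_a\le\Pr[Z>s_a].$$
Outside a polynomial range of indices, $p_a$ equals $0$ or $\Pr[Z>0]$.

Define an explicit variable $\tilde Z$ by $\Pr[\tilde Z>t]=p_a$ for $s_{a+1}\le t<s_{a+2}$. It lies stochastically between $Z$ and $(1+\epsilon)^2Z$. Selecting the member that minimizes $\rho(\tilde Z)$, or $Q_{(1+\epsilon)\delta}(\tilde Z)$, therefore loses at most another factor $(1+\epsilon)^2$. □

### 5.4. Lower Bound Analysis

The centers generated by **tMeans** do not depend on $\mathbb L$. By Lemma 7, for a single threshold they form a list of $d\,n^{\tilde O(k/\epsilon)}$ tuples that serves every labeling, as the lists of [1–4] do for the mean. This exponent is optimal up to logarithmic factors. The construction below combines orthonormal directions, as in [3], with the budgeted uncertainty of Bertsimas and Sim [22].

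**Theorem 3.** *Fix $k\ge2$ and $\epsilon\le1/88$. For all large $n$, there are a threshold $t$ and $n$ independent points in $\mathbb R^n$, each with at most two atoms, with the following property. Suppose that a list contains, for every $(\sigma,C^*)$, a tuple $C$ with*
$$\Pr[Z(\sigma,C)>(1+\epsilon)t]\le2\Pr[Z(\sigma,C^*)>t].$$
*Then the list has size $n^{\Omega(k/\epsilon)}$.*

**Proof.** Let $r=\lfloor1/(88\epsilon)\rfloor$ and $s=(k-1)r$, and let $u,e_1,\dots,e_{n-s}$ be orthonormal. Place $s$ deterministic points at $-2u$. For $i\le n-s$, let $X_i$ jump to $u+e_i$ with probability $p$ and equal $0$ otherwise.

Let $\sigma$ give each cluster $j<k$ exactly $r$ deterministic points and a set $A_j$ of $r$ random points. The remaining points form cluster $k$. Put
$$c_j^*=-\frac u2+\frac1{2r}\sum_{i\in A_j}e_i\quad(j<k),\qquad c_k^*=0 .$$
A jump in some $A_j$ raises the cost by $3-1/r\ge2$, and any other jump raises it by $2$. So among the outcomes with at most $s$ jumps, the cost is largest at the outcome $x$ in which exactly the points of $\bigcup_jA_j$ jump.

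At $x$, each $c_j^*$ is the centroid of its cluster, and the cost is $t=(k-1)(11r-1)/2$. For small enough $p$,
$$2\Pr[Z(\sigma,C^*)>t]\le2(np)^{s+1}<p^s(1-p)^n\le\Pr[X=x].$$
A tuple $C$ serving $\sigma$ must therefore cost at most $(1+\epsilon)t$ at $x$. By the centroid identity,
$$2r\sum_{j<k}\|c_j-c_j^*\|^2\le\epsilon t\le11\epsilon s/2 .$$

Let $A'_j=\{i:\langle c_j,e_i\rangle\ge1/(4r)\}$. Each element of $A_j\triangle A'_j$ contributes at least $1/(16r^2)$ to $\|c_j-c_j^*\|^2$. Hence $\sum_{j<k}|A_j\triangle A'_j|\le44\epsilon rs\le s/2$.

One tuple thus serves at most $(kn)^{s/2}$ sequences $(A_j)_{j<k}$, and there are at least $\lfloor(n-s)/s\rfloor^s$ sequences. For large $n$, the list has at least $n^{s/3}$ members. □

For the expected cost, it suffices to have an *assignment oracle*, which returns a member of $\mathbb L$ that minimizes one given table. For tails, this is no longer so.

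**Theorem 4.** *Let $k=2$ and $d=1$. Suppose that a randomized algorithm accesses $\mathbb L$ only through an assignment oracle. Suppose also that, given $t$, it finds with probability at least $1/2$ a feasible solution whose cost $Z'$ satisfies*
$$\Pr[Z'>1.03\,t]\le2\min_{\sigma\in\mathbb L,\,C}\Pr[Z(\sigma,C)>t].$$
*Then it needs $2^{\Omega(n)}$ oracle calls in the worst case.*

**Proof.** Let $r$ be a large multiple of $10$, and let $K$ be a large constant. The instance has the following points.

- There are $Kr$ points at $0$ with forced label $1$, and $Kr$ points at $1$ with forced label $2$.
- One special point has forced label $1$. It jumps from $0$ to $\sqrt{6r}$ with probability $p^r$.
- There are $r$ free points. Each jumps from $1$ to $-2$ with probability $p$.

Let $f$ be the fraction of free points with label $2$. The family $\mathbb L$ contains all labelings with $f\le0.1$ or $f\ge0.9$, called decoys. It also contains one hidden labeling, chosen uniformly on the free points. Put $t=6.55r$.

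Consider two outcomes: only the special point jumps, or exactly the free points jump. With centers $(0,1)$, their costs are $(7-f)r$ and $(4+5f)r$. For small $p$, each has probability at least $p^r/2$. Any outcome costlier than both requires jumps of the special point and of a free point, which has probability at most $rp^{r+1}$.

With probability $1-o(1)$, the hidden labeling has $0.49\le f\le0.51$. Its cost with centers $(0,1)$ then exceeds $t$ with probability at most $rp^{r+1}$.

With centers $(0,1)$, every decoy costs at least $6.9r$ on one of the two outcomes. For other centers, either the deterministic points alone cost more than $7r$, or both centers have moved by at most $\sqrt{7/K}$. For large $K$, the triangle inequality shows that the cost on that outcome is still at least $6.8r>1.03t$. So for small $p$, the algorithm must output the hidden labeling.

Encode the free labels by $\xi\in\{\pm1\}^r$. An oracle call minimizes $\sum_ia_i\xi_i$ for some vector $a$. Let the oracle break ties by a fixed rule that prefers decoys.

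We use a truncation as in [23]. Let $I$ index the $r/10$ largest values $|a_i|$, and let $\theta$ be the least of them. Let $\bar a_i$ be $a_i$ clipped to $[-\theta,\theta]$. Choosing the best signs on $I$ and the better constant sign elsewhere gives a decoy of value at most $-\sum_{i\in I}|a_i|$. Since
$$\sum_i|a_i-\bar a_i|=\sum_{i\in I}|a_i|-\theta r/10,$$
the hidden labeling beats this decoy only if $\sum_i\bar a_i\xi_i<-\theta r/10$. This is impossible if $\theta=0$. Otherwise, it has probability at most $e^{-r/200}$ by Hoeffding's inequality [24].

Fix the random bits of an algorithm with $Q$ calls, and run it with only the decoys present. The true run differs from this one with probability at most $Qe^{-r/200}$. The decoy-only run outputs the hidden labeling with probability at most $2^{-r}$. Hence $Q=2^{\Omega(r)}=2^{\Omega(n)}$. □

## 6. Conclusions

For independent, finitely supported points and fixed $k$ and $\epsilon$, polynomially many feasible clusterings approximately dominate all others at every threshold. Under the usual constraints they can be found in polynomial time, so the risk measure or confidence level can be chosen after the computation. The number of candidate center sets has an optimal exponent up to logarithmic factors.

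The scheme is not practical, since the exponent $\mathrm{poly}(1/\epsilon)$ of the labeling step is large, and we do not know its correct order. Independence is used both for the centers and for the labels. It remains open which models of dependence between the points admit the same guarantee.

## References

1. Lu, J.; Tang, J.; Xing, B.; Tang, X. Stochastic approximate algorithms for uncertain constrained k-means problem. *Mathematics* **2022**, *10*, 144.
2. Ding, H.; Xu, J. A unified framework for clustering constrained data without locality property. In Proceedings of SODA, 2015.
3. Bhattacharya, A.; Jaiswal, R.; Kumar, A. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.* **2018**, *62*, 93–115.
4. Feng, Q.; Hu, J.; Huang, N.; Wang, J. Improved PTAS for the constrained k-means problem. *J. Comb. Optim.* **2019**, *37*, 1091–1110.
5. Bhore, S.; Gadekar, A.; Inamdar, T. Clustering under constraints: Efficient parameterized approximation schemes. arXiv:2504.06980.
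6. Cormode, G.; McGregor, A. Approximation algorithms for clustering uncertain data. In Proceedings of PODS, 2008.
7. Huang, L.; Li, J. Stochastic k-center and j-flat-center problems. In Proceedings of SODA, 2017.
8. A linear-time approximation scheme for probabilistic k-center in high dimensions. arXiv:2612.32983.
9. Abbasi, F.; Banerjee, S.; Byrka, J.; Chalermsook, P.; Gadekar, A.; Khodamoradi, K.; Marx, D.; Sharma, R.; Spoerhase, J. Parameterized approximation schemes for clustering with general norm objectives. In Proceedings of FOCS, 2023.
10. Malik, V.; Kargin, T.; Hassibi, B. Distributionally robust k-means clustering. arXiv:2604.11118.
11. Li, J.; Deshpande, A. Maximizing expected utility for stochastic combinatorial optimization problems. In Proceedings of FOCS, 2011.
12. Li, J.; Yuan, W. Stochastic combinatorial optimization via Poisson approximation. In Proceedings of STOC, 2013.
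13. Bhalgat, A.; Goel, A.; Khanna, S. Improved approximation results for stochastic knapsack problems. In Proceedings of SODA, 2011.
14. Goel, A.; Indyk, P. Stochastic load balancing and related problems. In Proceedings of FOCS, 1999.
15. Nikolova, E. Approximation algorithms for reliable stochastic combinatorial optimization. In Proceedings of APPROX, 2010.
16. Papadimitriou, C.H.; Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In Proceedings of FOCS, 2000.
17. Dembo, A.; Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed.; Springer, 1998.
18. Bădoiu, M.; Clarkson, K.L. Smaller core-sets for balls. In Proceedings of SODA, 2003.
19. Hitczenko, P.; Montgomery-Smith, S. Measuring the magnitude of sums of independent random variables. *Ann. Probab.* **2001**, *29*, 447–466.
20. Resnick, S.I. *Extreme Values, Regular Variation, and Point Processes*; Springer, 1987.
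21. Basu, S.; Pollack, R.; Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed.; Springer, 2006.
22. Bertsimas, D.; Sim, M. Robust discrete optimization and network flows. *Math. Program.* **2003**, *98*, 49–71.
23. Montgomery-Smith, S.J. The distribution of Rademacher sums. *Proc. Am. Math. Soc.* **1990**, *109*, 517–522.
24. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
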